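# Linear convergence of a quasi-Newton trust region interior point algorithm on degenerate convex analytic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trust region interior point algorithm of Bonnans and Pola on a bounded polyhedron, when the quadratic model is given by Powell's damped BFGS update. Suppose that the cost is convex and real analytic near the feasible set, and that each step covers at most a fixed fraction $\alpha<2/3$ of the way to the boundary. We prove that the cost then converges R-linearly to its optimal value, from any strictly feasible point and any positive definite initial matrix. We need no nondegeneracy, strict complementarity, second-order condition or uniqueness of the solution, and no bound on the matrices. For a convex polynomial cost, the asymptotic ratio has a bound smaller than one that depends only on the dimension, the degree and the parameters of the algorithm.

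**Keywords** Trust region, interior points, affine scaling, BFGS update, degeneracy, linear convergence.

## 1 Introduction

This paper is concerned with the speed of an interior point method for minimizing a convex function subject to linear equations and nonnegativity constraints. The method, due to Bonnans and Pola [2], minimizes a convex quadratic model over an ellipsoid scaled by the current point, and then backtracks along the direction obtained. We take the matrix of the model from the damped BFGS formula of Powell [16], so that only first derivatives are used.

The method descends from those of Dikin [5] for linear programming (LP) and of Ye and Tse [24] for convex quadratic programming (QP). In those two cases degeneracy is known to do little harm. For LP, Tseng and Luo [19] proved linear convergence without nondegeneracy assumptions. Tsuchiya [20] and Tsuchiya and Muramatsu [21] proved that the limit is optimal, the latter for steps of up to two thirds of the way to the boundary. Some restriction on the step is necessary (Mascarenhas [12]). For convex QP, see Sun [18] and Monteiro and Tsuchiya [13].

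For other costs the known results require much more. Bonnans and Pola do not assume convexity, but their global theorem asks for bounded matrices, isolated stationary points on each face, and independent active constraints. To show that the errors are summable they also use a strong second-order condition, strict complementarity, and two conditions relating the matrices to the Hessian. Monteiro and Wang [14] obtain a linear rate for convex or concave costs whose Hessians satisfy an invariance condition, and optimality under primal nondegeneracy.

Without constraints, the BFGS method converges on convex functions (Powell [15]). Linear rates are available under strong convexity (Byrd and Nocedal [3]), under strong self-concordance (Jin and Mokhtari [9]), and for powers of a Euclidean norm when the initial matrix is the exact Hessian (Jin, Ren, Ho and Mokhtari [10]). Ding, Jin, Yang and Zhou [7] give complexity bounds for general smooth convex functions.

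We show that the behaviour known for LP extends to all convex analytic costs on a bounded polyhedron, even though the model is only a secant approximation. The cost converges R-linearly for every admissible choice of the radii, and its limit is optimal if the steps cover at most a fraction $\alpha<2/3$ of the way to the boundary. None of the above hypotheses of [2] is needed. When the solution is not unique, we prove that the distance to the solution set vanishes R-linearly, but not that the iterates converge. The ratio given by the proof is extremely close to one and is not meant as a practical estimate.

The main difficulty is that the method can stall for two reasons. The matrix may be far too large in some directions, and some variables may be far too small. The first defect can produce the second: while a direction is blocked by the matrix, the iterates may run towards a wrong face. We treat the eigenvalues of the matrix one at a time, and at each stage we bound the effect of the small variables by comparing two visits to the same face.

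The use of determinants goes back to [15]; see also Rodomanov and Nesterov [17]. A different hierarchy, that of principal minors, appears in the work of Xie [23] on nonsmooth BFGS. Our proof of optimality adapts the local potential function of [20], [21].

Section 2 gives the algorithm, the main theorem and some elementary estimates. Section 3 establishes the rate. Section 4 shows that the limit is optimal and completes the proof.

## 2 The algorithm

The problem is

$$(P)\qquad \min f(x);\quad Ax=b;\quad x\ge 0,$$

with $x\in\mathbb R^n$. Throughout, the feasible set $F$ is bounded and contains a point $x>0$, and $f$ is convex and $C^2$ on an open convex set containing $F$. We denote the optimal value by $f_*$ and put

$$L:=\max_F\|\nabla^2f\|,\qquad D(z,x):=f(z)-f(x)-\nabla f(x)^t(z-x).$$

For a positive semidefinite matrix $M$ we write $|v|_M:=(v^tMv)^{1/2}$, and $\preceq$ is the usual order on symmetric matrices. A sequence vanishes R-linearly if it is $O(\vartheta^k)$ for some $\vartheta<1$. Finally $X_k:=\mathrm{diag}(x^k)$ and $f_k:=f(x^k)$.

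**Algorithm 1**

0) Choose $x^0\in F$ with $x^0>0$, a symmetric positive definite matrix $M_0$, and $\delta,\beta,\gamma\in(0,1)$. Set $k=0$.

1) Choose $\delta_k\in(\delta,1/\delta)$ such that $x^k+d^k>0$, where $d^k$ solves
$$\min_d\ \varphi_k(d):=f_k+\nabla f(x^k)^td+\tfrac12d^tM_kd;\quad Ad=0;\quad \|X_k^{-1}d\|\le\delta_k .$$

2) Put $p_k:=f_k-\varphi_k(d^k)$. If $p_k=0$, stop.

3) Let $\rho_k$ be the largest of $1,\beta,\beta^2,\dots$ such that
$$f_k-f(x^k+\rho_kd^k)\ge\gamma\rho_kp_k. \tag{2.1}$$
Put $s^k:=\rho_kd^k$, $x^{k+1}:=x^k+s^k$ and $y^k:=\nabla f(x^{k+1})-\nabla f(x^k)$.

4) Let $\theta_k$ be the largest number in $[0,1]$ for which $z^k:=\theta_ky^k+(1-\theta_k)M_ks^k$ satisfies $(s^k)^tz^k\ge\frac15|s^k|^2_{M_k}$. Put
$$M_{k+1}:=M_k-\frac{M_ks^k(s^k)^tM_k}{|s^k|_{M_k}^2}+\frac{z^k(z^k)^t}{(s^k)^tz^k}.$$
Increase $k$ by one and return to 1).

Steps 1 to 3 are those of [2], and Step 4 is the update of [16], which keeps $M_k$ positive definite. By the optimality system of the subproblem ([2], Lemma 2.1 and (2.6)), there exist $\lambda^k$ and $\nu_k\ge0$ such that

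$$\nabla f(x^k)+M_kd^k+A^t\lambda^k=\mu^k,\qquad \mu^k:=-\nu_kX_k^{-2}d^k, \tag{2.2}$$

and, with $q_k:=|d^k|^2_{M_k}$,

$$p_k=\nu_k\delta_k^2+\tfrac12q_k,\qquad \|X_k\mu^k\|=\nu_k\delta_k\le p_k/\delta,\qquad p_k\le-\nabla f(x^k)^td^k\le2p_k. \tag{2.3}$$

If the algorithm stops, then $d^k=\mu^k=0$ and $x^k$ is optimal. From now on the sequence is assumed to be infinite. We put $\Delta_k:=f_k-f_{k+1}>0$ and $f_\infty:=\lim f_k$.

We use a curvature condition on the cost and a fraction-to-the-boundary condition on the steps:

$(CC)$ There exists $\kappa\ge1$ such that $(z-x)^t\nabla^2f(x)(z-x)\le\kappa D(z,x)$ for all $x,z\in F$.

$(FB)$ There exists $\alpha\in(0,2/3)$ such that $x^{k+1}\ge(1-\alpha)x^k$ for all $k$.

Condition $(FB)$ is under the control of the user; it holds for instance if $\delta<\delta_k\le\alpha$. Condition $(CC)$ imposes no lower bound on the Hessian. By Lemma 2.1 below it holds for every convex analytic cost.

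**Theorem 2.1** *Let $\{x^k\}$ be computed by Algorithm 1, and let the convex cost $f$ satisfy $(CC)$. Then:*

*(i) There exists $\vartheta<1$, depending only on $n,\kappa,\beta,\gamma,\delta$, such that $\limsup_k(f_k-f_\infty)^{1/k}\le\vartheta$.*

*(ii) If $(FB)$ holds, then $f_\infty=f_*$.*

*(iii) If $(FB)$ holds and $f$ is analytic near $F$, then the distance from $x^k$ to the solution set vanishes R-linearly. If in addition the solution $\bar x$ is unique and the gradients of the constraints active at $\bar x$ are linearly independent, then $(\lambda^k,\mu^k)$ converges R-linearly to the multipliers of $\bar x$.*

The proof is completed in Section 4, and starts with four lemmas. In Sections 2 and 3, the letters $C$ and $c$ denote positive constants that depend only on $n,\kappa,\beta,\gamma,\delta$ and may change from line to line. Constants hidden in $O(\cdot)$ may depend on the problem and on the sequence.

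**Lemma 2.1** *If the convex function $f$ is analytic near $F$, then $(CC)$ holds. If it is a polynomial, $\kappa$ can be taken to depend only on its degree.*

**Proof** For $w=(x,u)$ with $x\in F$ and $\|u\|=1$, put $\psi(w,t):=u^t\nabla^2f(x+tu)u=\sum_ia_i(w)t^i$. If $x+\ell u\in F$, convexity gives

$$D(x+\ell u,x)=\ell^2\int_0^1(1-t)\,|\psi(w,\ell t)|\,dt .$$

We must bound this from below by a multiple of $\ell^2a_0(w)$. On polynomials of degree at most $N$, the norm $\int_0^1(1-t)|\cdot|\,dt$ is at least $c_N>0$ times the largest modulus of a coefficient. This settles the polynomial case.

In the analytic case we use a standard finiteness argument (compare [4]). The ring of analytic germs at a point $(w_0,0)$ is local and Noetherian, so the ideal $\mathfrak a$ generated by all the $a_i$ is generated by some $a_0,\dots,a_N$. The germ $t^{-N-1}(\psi-\sum_{i\le N}a_it^i)$ belongs to $\mathfrak a+(t^j)$ for every $j$, hence to $\mathfrak a$ by Krull's intersection theorem. Therefore, near $(w_0,0)$,

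$$\psi(w,t)=\sum_{i\le N}a_i(w)t^i+O\Big(|t|^{N+1}\max_{i\le N}|a_i(w)|\Big).$$

For $w$ near $w_0$ and small $\ell$, the integral is thus at least $(c_N-O(\ell))\max_{i\le N}|a_i(w)|\ell^i\ge\frac12c_Na_0(w)$. By compactness, the inequality in $(CC)$ holds with a uniform constant when $\|z-x\|\le\ell_0$, for some $\ell_0>0$. It extends to all $z\in F$, because $D(x+\ell u,x)$ is nondecreasing in $\ell$ and $F$ is bounded. ■

The next lemma says that $D$ behaves like a distance, up to constants. Such properties are familiar in the theory of the Monge–Ampère equation; see [8].

**Lemma 2.2** *Assume $(CC)$. For $x,z,w\in F$ and $t\in[0,1]$,*

$$D(x,x+t(z-x))\ge t^\kappa D(x,z),\qquad D(x,z)\le2^\kappa D(z,x),$$
$$D(x,z)\le4^\kappa\big(D(x,w)+D(w,z)\big).$$

**Proof** Put $h(t):=D(x,x+t(z-x))$. Condition $(CC)$ at the point $x+t(z-x)$ reads $th'(t)\le\kappa h(t)$. So $h(t)/t^\kappa$ is nonincreasing, which is the first inequality. With $m:=(x+z)/2$ we deduce

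$$2^{-\kappa}D(x,z)\le D(x,m)+D(z,m)=D(x,w)+D(z,w)-2D(m,w)\le D(x,w)+D(z,w).$$

The choice $w=x$ gives the second inequality, and the third follows. ■

Put $Y_k:=\int_0^1\nabla^2f(x^k+ts^k)\,dt$, so that $y^k=Y_ks^k$, and put $\kappa':=2\kappa+1$.

**Lemma 2.3** *Assume $(CC)$. Then:*

*(i) $M_{k+1}\preceq M_k-\frac45M_kd^k(d^k)^tM_k/q_k+Y_k$. In particular $\|M_k\|\le\|M_0\|+kL$.*

*(ii) $(s^k)^ty^k\le|s^k|^2_{M_{k+1}}\le C\Delta_k$.*

*(iii) If $k<j$ and $z$ lies on the polygonal line through $x^k,\dots,x^j$, then $D(z,x^k)\le C(j-k)^{\kappa'}(f_k-f_j)$.*

*(iv) $\det M_{k+1}\ge(c/\rho_k)\det M_k$.*

**Proof** We drop the index $k$ where possible.

(i) As $s^ty\ge0$, we have $\theta\ge4/5$. The positive semidefinite matrix $W:=\theta Y+(1-\theta)Mss^tM/|s|_M^2$ satisfies $Ws=z$. Hence $zz^t/s^tz\preceq W$ by the Cauchy–Schwarz inequality, and (i) follows.

(ii) By (2.1) and (2.3), both $D(x^{k+1},x^k)$ and $|s|^2_M$ are at most $2\rho p\le2\Delta_k/\gamma$. By Lemma 2.2, $s^ty=D(x^{k+1},x^k)+D(x^k,x^{k+1})\le C\Delta_k$. It remains to note that $|s|^2_{M_{k+1}}=s^tz=\max\{s^ty,\frac15|s|_M^2\}$.

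(iii) Repeated bisection with the last inequality of Lemma 2.2 gives, for $k<i\le j$,
$$D(x^i,x^k)\le(2(j-k))^{\kappa'}\max_{k\le l<j}D(x^{l+1},x^l).$$
The maximum is at most $C(f_k-f_j)$, and $D(\cdot,x^k)$ is convex.

(iv) The ratio of the determinants is $s^tz/|s|_M^2\ge1/5$, which suffices if $\rho=1$. Otherwise the point $x':=x^k+s/\beta\in F$ was rejected, so that by (2.3)

$$D(x',x^k)\ge(1-\gamma)\rho p/\beta. \tag{2.4}$$

By Lemma 2.2, $s^tz\ge D(x^k,x^{k+1})\ge(\beta/2)^\kappa D(x',x^k)\ge c\rho p$. On the other hand $|s|_M^2\le2\rho^2p$. ■

**Lemma 2.4** *Assume $(CC)$. Then $p_k^2=O(\Delta_k)$ and $f_k-f_\infty=O(\sqrt{kp_k})$.*

**Proof** If $\rho_k<1$, the left side of (2.4) is $O(\rho_k^2)$, so $p_k=O(\rho_k)$. The same holds if $\rho_k=1$, since $\{p_k\}$ is bounded. With (2.1) this gives the first relation, as in [2], Lemma 2.2. In particular $p_k\to0$.

Put $I_k:=\{i;\ x_i^k\le\sqrt{p_k}\}$. If $k$ is large, then $I_j=I_k$ for infinitely many $j$. By convexity and (2.2),

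$$f_k-f_j\le(\mu^k)^tx^k-(\mu^k)^tx^j+(d^k)^tM_k(x^j-x^k).$$

The first term is $O(p_k)$ and the last is $O(\sqrt{kp_k})$. For $i\notin I_k$ we have $|\mu_i^k|\le\sqrt{p_k}/\delta$. For $i\in I_k=I_j$ we have $x_i^j\le\sqrt{p_j}$. We conclude by letting $j\to\infty$ along these indices, with $k$ fixed. ■

## 3 Rate of decrease of the cost

By Lemma 2.4, it is enough to show that the predicted decrease becomes exponentially small.

**Theorem 3.1** *Assume $(CC)$. There exists $\varepsilon_*>0$, depending only on $n,\kappa,\beta,\gamma,\delta$, such that $\min_{k<K}p_k<e^{-\varepsilon_*K}$ for all large $K$.*

We assume $(CC)$ in the whole section. Fix a horizon $K\ge1$ and put $\underline p:=\min_{k<K}p_k$. Let $\Omega:=\Omega_0K$, where $\Omega_0$ is independent of $K$ and so large that $\Omega$ is an upper bound for

$$3,\quad(\mathrm{diam}\,F)^2,\quad f_0-f_*,\quad \sup_kp_k,\quad\|M_0^{-1}\|,\quad\|M_0\|+1+K(n+1)(L+1).$$

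Put $\tau:=\underline p/\Omega\le1$. For $\varepsilon\in(0,1]$, we say that $K$ is *$\varepsilon$-slow* if $\Omega\le e^{\varepsilon K}$ and $\underline p\ge e^{-\varepsilon K}$. This implies $\varepsilon K\ge1$. We shall prove that no horizon is $\varepsilon_*$-slow.

We measure $M_k$ against the curvature of $f$ near $x^k$. For $x\in F$ and $t\ge\underline p$, define a norm by

$$\|v\|_{x,t}^2:=\tau\|v\|^2+\max_{z\in F}\frac{t}{t+D(z,x)}\,v^t\nabla^2f(z)v .$$

By John's theorem [11] there is a positive definite matrix $G(x,t)$ such that $\|v\|^2_{x,t}\le|v|^2_{G(x,t)}\le n\|v\|^2_{x,t}$ for all $v$. We denote by $\mathrm{eig}_r(M,G)$ the $r$-th largest eigenvalue of $G^{-1}M$, with the conventions $\mathrm{eig}_0=+\infty$ and $\mathrm{eig}_{n+1}=0$.

A *clock* is a sequence of nonnegative numbers $\eta_0,\dots,\eta_{K-1}$. We write $\eta[k,j):=\sum_{k\le i<j}\eta_i$ and put $\eta_K:=0$. An *envelope of cost $\varepsilon$* consists of a clock $\eta$ with $\eta[0,K)\le\varepsilon K$ and of numbers $S_0,\dots,S_{K-1}$ such that

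$$\max\{\underline p,\Delta_k\}\le S_k\le\Omega,\qquad S_{k+1}\le e^{\eta_k}S_k,\qquad f_k-f_j\le S_ke^{\eta[k,j)}\quad(k<j\le K). \tag{3.1}$$

Thus $S_k$ is a slowly varying bound on the decrease to come. We shall see that a cheap envelope is much larger than $p_k$ for most $k$ (Lemma 3.4). On a slow horizon we shall nevertheless construct one that is not (Lemma 3.5). Three auxiliary results come first.

**Lemma 3.1** *For $x,x',z,z'\in F$ and $t,t'\ge\underline p$,*

$$\nabla^2f(z)\preceq\big(1+D(z,x)/t\big)\,G(x,t), \tag{3.2}$$
$$|z-z'|^2_{G(x,t)}\le C\big(t+D(z,x)+D(z',x)\big), \tag{3.3}$$
$$G(x',t')\preceq C\Big(1+\frac{t'+D(x',x)}{t}\Big)G(x,t). \tag{3.4}$$

**Proof** Relation (3.2) follows from the definition. For $w\in F$, condition $(CC)$ and Lemma 2.2 give

$$|z-z'|^2_{\nabla^2f(w)}\le2\kappa\big(D(z,w)+D(z',w)\big)\le C\big(D(z,x)+D(z',x)+D(w,x)\big).$$

As $\tau\|z-z'\|^2\le t$, we get (3.3). Finally put $T:=t+t'+D(x',x)$. By Lemma 2.2, $t+D(w,x)\le C(T+D(w,x'))$. Hence

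$$\frac{t'}{t'+D(w,x')}\le\frac{T}{T+D(w,x')}\le\frac{CT}{t}\cdot\frac{t}{t+D(w,x)},$$

and (3.4) follows. ■

The next lemma attaches a set of vanishing variables to any positive point, with constants that do not depend on $A$. It uses the classical device of a basis of maximal volume. The point $x+v$ that it produces need not be feasible.

**Lemma 3.2** *Let $x>0$, $X=\mathrm{diag}(x)$, $t>0$, and let $N$ be positive definite. There exist $J\subset\{1,\dots,n\}$ and $v\in\ker A$ such that:*

*(i) $(x+v)_J=0$, $|v|_N^2\le Ct$ and $\|X^{-1}v\|\le C$;*

*(ii) $\|X^{-1}u\|\le C|u|_N/\sqrt t$ for all $u\in\ker A$ with $u_J=0$.*

**Proof** Consider on $\ker A$ the linear forms $u\mapsto u_i/x_i$, together with a system of orthonormal coordinates for the norm $|\cdot|_N/\sqrt t$. From this family select a basis of the dual space whose determinant has the largest modulus. By Cramer's rule, every form of the family is a combination of the selected ones with coefficients in $[-1,1]$.

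Let $J$ be the set of $i$ for which $u\mapsto u_i/x_i$ is selected. Let $v$ be the vector at which these forms equal $-1$ and the other selected forms vanish. Every form of the family has modulus at most $n$ at $v$, which gives (i). If $u_J=0$, every selected form has modulus at most $|u|_N/\sqrt t$ at $u$, which gives (ii). ■

The following lemma turns a bound between two indices of a set into a bound between an index of the set and any later index. It is essential that $\pi_j$ carries no exponential factor in (3.5).

**Lemma 3.3** *Let $\mathcal K\subset\{0,\dots,K-1\}$, let $\pi_k\ge\underline p$ for $k\in\mathcal K$, and let $\eta$ be a clock such that*

$$f_k-f_j\le\max\{\pi_j,\ \pi_ke^{\eta[k,j)}\}\qquad\text{for all }k<j\text{ in }\mathcal K. \tag{3.5}$$

*Then there is a clock $\eta'$ such that $\eta'[0,K)\le\eta[0,K)+\log(\Omega/\underline p)$ and $f_k-f_j\le\pi_ke^{\eta'[k,j)}$ whenever $k\in\mathcal K$ and $k<j\le K$.*

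**Proof** Let $U(j)$ be the maximum of

$$\sum_{i=1}^N\log(T_i/\pi_{k_i}),\qquad T_i:=f_{k_i}-f_{j_i},$$

over all families $k_1<j_1\le k_2<\dots\le k_N<j_N\le j$ with $k_i\in\mathcal K$, the empty family included. Then $U$ is nondecreasing, $U(0)=0$, and $U(j)\ge U(k)+\log((f_k-f_j)/\pi_k)$ for $k\in\mathcal K$ and $j>k$. So we may take $\eta'_k:=U(k+1)-U(k)$, and it remains to bound $U(K)$.

Take a nonempty family and start with $a=1$. Let $l\ge a$ be the first index such that $l=N$ or $T_l>\pi_{k_{l+1}}$. Since $T_i\le\pi_{k_{i+1}}$ for $a\le i<l$, the terms of index $a,\dots,l$ have a sum of at most $\log(T_l/\pi_{k_a})$. If $l=N$, this is at most $\log(\Omega/\underline p)$. Otherwise

$$\pi_{k_{l+1}}<T_l\le f_{k_a}-f_{k_{l+1}},$$

and (3.5) shows that the sum is at most $\eta[k_a,k_{l+1})$. We then start again with $a=l+1$. The intervals $[k_a,k_{l+1})$ so obtained are disjoint, and the bound follows. ■

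**Lemma 3.4** *Let $W\ge1$ and $\varepsilon'>0$. For all small enough $\varepsilon$, depending only on $W,\varepsilon'$ and $n,\kappa,\beta,\gamma,\delta$, the following holds. If $K$ is $\varepsilon$-slow and $(S,\eta)$ is an envelope of cost $\varepsilon$, then at most $\varepsilon'K$ indices satisfy $S_k\le Wp_ke^{\eta_k}$.*

**Proof** By Lemma 2.3 (i) and (iv), $\sum_{k<K}\log(1/\rho_k)\le CK+2n\log\Omega\le CK$. So, for $\varrho\in(0,1)$, at most $CK/\log(1/\varrho)$ indices have $\rho_k<\varrho$. At most $\varepsilon K$ indices have $\eta_k>1$. By (2.1), the other indices to be counted satisfy

$$\Delta_k\ge\gamma\varrho S_k/(eW). \tag{3.6}$$

The sequences $\eta[0,k)$ and $\log S_k-\eta[0,k)$ are monotone, and each varies by at most $3\varepsilon K$. Hence $\{0,\dots,K-1\}$ splits into at most $C\varepsilon K$ intervals on which both have a constant integer part. On such an interval $\{a,\dots,l\}$ we have $S_k\ge e^{-2}S_a$ and $\sum_{a\le k<l}\Delta_k\le eS_a$. It therefore contains at most $CW/\varrho$ indices that satisfy (3.6).

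The total count is at most $CK\big(1/\log(1/\varrho)+\varepsilon W/\varrho\big)$. We choose first $\varrho$ and then $\varepsilon$. ■

**Lemma 3.5** *For each $r=0,\dots,n+1$ there is a constant $\bar C_r\ge1$ with the following property. For every $\varepsilon'\in(0,1]$ there exists $\varepsilon\in(0,\varepsilon']$ such that every $\varepsilon$-slow horizon has an envelope of cost $\varepsilon'$ satisfying*

$$S_k\le\bar C_r\big(1+\mathrm{eig}_r(M_k,G(x^k,S_k))\big)^{2^r}p_ke^{\eta_k},\qquad k<K. \tag{3.7}$$

*Here $\bar C_r$ depends only on $n,\kappa,\beta,\gamma,\delta$, and $\varepsilon$ depends only on these and on $\varepsilon'$.*

**Proof** For $r=0$ condition (3.7) is void, and we take $S_k=\Omega$ and $\eta=0$. Assume the result for some $r\le n$, and let $\varepsilon'$ be given.

We use three parameters $H\ge1$, $h\ge1$ and $\varepsilon_1\le\min\{1/h,\varepsilon'\}$, to be chosen in this order at the end. The constants $C$ do not depend on them. By the induction hypothesis, if $\varepsilon$ is small, then $K$ is $\varepsilon_1$-slow and has an envelope $(S,\eta)$ of cost $\varepsilon_1$ satisfying (3.7). Put

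$$a:=2^r,\qquad E_k:=\mathrm{eig}_r(M_k,G(x^k,S_k)).$$

**a) A decreasing sequence of matrices.** Put $\eta_k^+:=\eta_k+1/h$, and define backwards

$$\Gamma_K:=\tau I,\qquad\Gamma_k:=Y_k+G(x^k,S_k)+e^{-\eta_k^+}\Gamma_{k+1}.$$

By Lemma 2.3 (iii), (3.1), (3.2) and (3.4), for $k\le l<K$,

$$Y_l+G(x^l,S_l)\preceq C\,G(x^l,S_l)\preceq C(1+l-k)^{\kappa'}e^{\eta[k,l)}G(x^k,S_k).$$

Summing with the weights $e^{-\eta^+[k,l)}$, we obtain a constant $C_1$ such that

$$G(x^k,S_k)\preceq\Gamma_k\preceq C_1h^{\kappa'+1}G(x^k,S_k). \tag{3.8}$$

Now put

$$V_k:=e^{-\eta^+[0,k)}(M_k+\Gamma_k),\qquad\zeta_k:=\log\frac{\det V_k}{\det V_{k+1}},\qquad\xi_k:=\frac{|M_kd^k|^2_{(M_k+\Gamma_k)^{-1}}}{q_k}.$$

Lemma 2.3 (i) gives

$$V_{k+1}\preceq e^{-\eta^+[0,k)}\Big(M_k+\Gamma_k-\tfrac45M_kd^k(d^k)^tM_k/q_k\Big).$$

So $\{V_k\}$ is nonincreasing and $\zeta_k\ge\frac45\xi_k$. Moreover

$$\tfrac45\,\xi[0,K)\le\zeta[0,K)\le n\log(\Omega/\tau)+n\,\eta^+[0,K)\le CK/h. \tag{3.9}$$

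For $k<j\le K$ we shall write

$$R:=e^{(\eta^++\zeta)[k,j)},\qquad Y:=\sum_{k\le l<j}Y_l.$$

If $k\le i\le j$, the eigenvalues of $V_i^{-1}V_k$ are at least $1$ and their product is $e^{\zeta[k,i)}$. Hence $V_k\preceq e^{\zeta[k,i)}V_i$. Together with the definition of $\Gamma_k$ and Lemma 2.3 (i), this gives

$$M_k\preceq R(M_i+\Gamma_k),\qquad Y\preceq R\,\Gamma_k,\qquad M_i\preceq M_k+Y. \tag{3.10}$$

**b) The new scale.** Let $C_*\ge2$ be a constant, to be fixed in e). Until then the constants $C$ do not depend on it. Put

$$\hat p_k:=(1+H\xi_k)p_k,\qquad B_k(t):=1+\mathrm{eig}_{r+1}(M_k,G(x^k,t)).$$

Let $\pi_k$ be the first of the numbers $t=\hat p_k,2\hat p_k,4\hat p_k,\dots$ such that $t\ge C_*B_k(t)^{2a}\hat p_k$. It exists because $G\succeq\tau I$, and it is not $\hat p_k$. Write $B_k:=B_k(\pi_k)$ and $G_k:=G(x^k,\pi_k)$. By (3.4), $B_k(\pi_k/2)\le CB_k$, so that

$$C_*B_k^{2a}\hat p_k\le\pi_k\le CC_*B_k^{2a}\hat p_k. \tag{3.11}$$

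Put $W:=\max\{H,C_1h^{\kappa'+1}\}^2$. We call $k$ *regular* if $E_k\ge W$ and $\pi_k\le S_k$. Let $\Lambda_k:=\mathrm{eig}_r(M_k,\Gamma_k)$. For regular $k$, (3.8) and (3.4) give, with a constant $C_2$,

$$\Lambda_k\ge\sqrt{E_k}\ge H,\qquad G_k\preceq C_2\Gamma_k. \tag{3.12}$$

We put $C_3:=8(C_2+1)$.

**c) Separation of the $r$ largest eigenvalues.** Let $k$ be regular, with $\Lambda_k\ge C_3B_k$. Diagonalizing $M_k$ and $G_k$ simultaneously, we write $M_k=P+Q$, where $P$ and $Q$ are positive semidefinite, $P$ has rank $r$, and $Q\preceq B_kG_k$.

Let $Z$ be a subspace of dimension $r$ on which $|u|^2_{\Gamma_k}\le|u|^2_{M_k}/\Lambda_k$. (If $r=0$, then $P=0$ and $Z=\{0\}$.) For $u\in Z$ we have

$$|u|_Q^2\le(C_2B_k/\Lambda_k)|u|^2_{M_k},\qquad\text{hence}\qquad|u|^2_{M_k}\le2|u|_P^2 .$$

Therefore $\mathbb R^n=Z\oplus\ker P$. We draw two consequences.

First, let $u$ be the component of $d^k$ in $Z$. Then $|d^k|_P=|u|_P$, and

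$$|u|_P^2=u^tM_kd^k-u^tQd^k\le\sqrt{\xi_kq_k}\,|u|_{M_k+\Gamma_k}+\sqrt{q_k}\,|u|_Q .$$

It follows that

$$|d^k|_P^2\le C(\xi_k+B_k/\Lambda_k)\,q_k. \tag{3.13}$$

Second, let $j>k$ be such that $\Lambda_k\ge C_3R^2B_k$, and let $k\le i\le j$. Write any vector as $v=u+w$, with $u\in Z$ and $Pw=0$. By (3.10), $|u|_{M_k}\le\sqrt{2R}\,|u|_{M_i}$ and $|w|_{M_i}\le|w|_{Q+Y}$. Hence

$$|u|_{M_k}\le\sqrt{2R}\,\big(|v|_{M_i}+|v|_{Q+Y}+|u|_{Q+Y}\big).$$

The last term can be absorbed in the left side, because

$$2R\,|u|^2_{Q+Y}\le\frac{2R(C_2B_k+R)}{\Lambda_k}|u|^2_{M_k}\le\tfrac14|u|^2_{M_k}.$$

Since $|v|^2_{M_k}=|u|^2_P+|v|_Q^2$, we obtain for all $v\in\mathbb R^n$

$$|v|^2_{M_k}\le CR\big(|v|^2_{M_i}+B_k|v|^2_{G_k}+|v|_Y^2\big). \tag{3.14}$$

**d) The face of a regular index.** For regular $k$ put

$$N_k:=B_kG_k+M_k/H,\qquad t_k:=B_k\hat p_k\le\pi_k/C_* .$$

We claim that $|(d^k)^tM_ku|\le C\sqrt{t_k}\,|u|_{N_k}$ for all $u$. If $\Lambda_k<C_3B_k$, then $H\le C_3B_k$ by (3.12), and the bound $\sqrt{Hq_k}\,|u|_{N_k}$ suffices. Otherwise the splitting of c) gives the bound $(\sqrt H\,|d^k|_P+\sqrt{q_k})|u|_{N_k}$, and $H|d^k|_P^2\le C(H\xi_k+B_k)q_k$ by (3.12) and (3.13). As $q_k\le2p_k$, the claim follows.

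Apply Lemma 3.2 to $x^k,t_k,N_k$, and call the result $J_k,v^k$. For $u\in\ker A$, (2.2), (2.3) and the claim give

$$|\nabla f(x^k)^tu|\le C\sqrt{t_k}\,|u|_{N_k}+(p_k/\delta)\|X_k^{-1}u\|.$$

Since $p_k\le t_k$, we deduce

$$|v^k|^2_{N_k}\le Ct_k,\qquad|\nabla f(x^k)^tv^k|\le Ct_k, \tag{3.15}$$
$$|\nabla f(x^k)^tu|\le C\sqrt{t_k}\,|u|_{N_k}\qquad\text{if }Au=0\text{ and }u_{J_k}=0. \tag{3.16}$$

**e) Two visits to the same face.** Put $\kappa'':=2\kappa'+3$ and

$$\eta^*_k:=(4a+2)(\eta_k^++\zeta_k)+H^{-1/\kappa''}.$$

We show that, if $C_*$ is large enough, any regular indices $k<j$ with $J_k=J_j$ satisfy

$$f_k-f_j\le\max\{\pi_j,\ \pi_ke^{\eta^*[k,j)}\}. \tag{3.17}$$

Suppose first that $\Lambda_k<C_3R^2B_k$. Then $E_k\le CR^4B_k^2$ by (3.12). Relations (3.1) and (3.7) give $f_k-f_j\le CR^{4a+2}B_k^{2a}p_k$, and (3.17) follows from (3.11) when $C_*$ is large.

Suppose now that $\Lambda_k\ge C_3R^2B_k$, so that (3.14) holds. Put $m:=j-k$ and

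$$T:=\nabla f(x^k)^t(x^k-x^j)=(f_k-f_j)+D(x^j,x^k).$$

We may assume that $T>\max\{\pi_k,\pi_j\}$. Let $\hat G:=G(x^k,T)$. Lemma 3.1 and Lemma 2.3 (iii) give

$$G_k\preceq C\hat G,\qquad Y\preceq Cm^{\kappa'+1}\hat G,\qquad|x^k-x^j|^2_{\hat G}\le CT,\qquad|s^l|^2_{\hat G}\le Cm^{\kappa'}T\quad(k\le l<j).$$

By (3.4) and Lemma 2.2, we also have $\hat G\preceq C(T/\pi_j)G_j$. With (3.15) at the index $j$, this gives

$$|v^j|^2_{\hat G}\le CT/C_*,\qquad|v^j|^2_{M_j}\le CHT .$$

We apply (3.14) to each $s^l$, with $i=l+1$, use Lemma 2.3 (ii), and sum over $l$. We also apply it to $v^j$, with $i=j$. The results are

$$|x^k-x^j|^2_{M_k}\le CRB_km^{\kappa''}T,\qquad|v^j|^2_{M_k}\le CR\,(H+B_km^{\kappa'+1})\,T.$$

Consider now $u:=(x^k+v^k)-(x^j+v^j)$. It satisfies $Au=0$ and $u_{J_k}=0$. The above estimates and (3.15) give

$$|u|^2_{N_k}\le CRB_k\,(1+m^{\kappa''}/H)\,T. \tag{3.18}$$

By the definition of $u$,

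$$T=\nabla f(x^k)^tu-\nabla f(x^k)^tv^k+\nabla f(x^j)^tv^j+\big(\nabla f(x^k)-\nabla f(x^j)\big)^tv^j.$$

By (3.15), the second and third terms have modulus at most $CT/C_*$. By (3.2), $\nabla^2f\preceq2\hat G$ on the segment $[x^k,x^j]$. So the fourth term has modulus at most $2|x^k-x^j|_{\hat G}\,|v^j|_{\hat G}\le CT/\sqrt{C_*}$.

For large $C_*$ we thus have $T\le2\nabla f(x^k)^tu$. Combining this with (3.16) and (3.18), we obtain

$$T\le CRB_k^2\,(1+m^{\kappa''}/H)\,\hat p_k .$$

As $1+m^{\kappa''}/H\le C\exp(mH^{-1/\kappa''})$, relation (3.17) again follows from (3.11) when $C_*$ is large. We now fix $C_*$. It depends only on $n,\kappa,\beta,\gamma,\delta$.

**f) The new envelope.** The regular indices fall into at most $2^n$ classes according to the value of $J_k$. By (3.17), Lemma 3.3 provides a clock for each class. Let $\eta'$ be the sum of these clocks, of $2\eta$, and of the clock that equals $\log W'$ where $E_k<W$ and $0$ elsewhere, with $W':=\bar C_r(1+W)^a$. Then

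$$f_k-f_j\le\pi_ke^{\eta'[k,j)}\qquad\text{for all }k<j\le K. \tag{3.19}$$

Indeed, this comes from Lemma 3.3 if $k$ is regular, from (3.1) if $\pi_k>S_k$, and from (3.1) and (3.7) if $E_k<W$. Define

$$S''_k:=\min\Big\{\Omega,\ \min_{i\le k}\pi_ie^{\eta'[i,k+1)}\Big\},\qquad\eta''_k:=(2a+1)\eta'_k+\eta'_{k+1}+H\xi_k .$$

Since $f_k-f_j\le f_i-f_j$ for $i\le k$, it follows from (3.19) that $(S'',\eta'')$ satisfies (3.1). Also $S''_k\le\pi_ke^{\eta'_k}$, so $B_k\le Ce^{\eta'_k}B_k(S''_k)$ by (3.4). With (3.11) we get

$$S''_k\le C\,B_k(S''_k)^{2a}\,p_k\,e^{\eta''_k}.$$

This is (3.7) for $r+1$, with a constant independent of $H,h,\varepsilon_1$.

It remains to estimate the cost. Let $\phi K$ be the number of indices with $E_k<W$. By (3.9) and Lemma 3.3, and since $\log(\Omega/\underline p)\le2K/h$,

$$\eta''[0,K)\le C\big(H^{-1/\kappa''}+H/h+\phi\log W'\big)K .$$

We choose $H$, and then $h$, so that each of the first two terms contributes at most $\varepsilon'K/3$. This fixes $W'$. The indices with $E_k<W$ satisfy $S_k\le W'p_ke^{\eta_k}$. So by Lemma 3.4 the third term contributes at most $\varepsilon'K/3$ when $\varepsilon_1$ is small enough. ■

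**Proof of Theorem 3.1** By Lemma 3.4 there exists $\varepsilon_1$ such that, on an $\varepsilon_1$-slow horizon, an envelope of cost $\varepsilon_1$ satisfies $S_k\le\bar C_{n+1}p_ke^{\eta_k}$ for at most $K/2$ indices. By Lemma 3.5 with $r=n+1$, there exists $\varepsilon_*\le\varepsilon_1$ such that every $\varepsilon_*$-slow horizon has an envelope of cost $\varepsilon_1$ satisfying this inequality for all indices. Hence no horizon is $\varepsilon_*$-slow. As $\Omega\le e^{\varepsilon_*K}$ for large $K$, the conclusion follows. ■

## 4 Optimality of the limit

The rate just obtained will imply that $M_kd^k\to0$, even if $\{M_k\}$ is unbounded, and that $\nabla f(x^k)$ converges. The algorithm then behaves like Dikin's method for a linear cost subject to a vanishing perturbation.

**Theorem 4.1** *Assume that $(FB)$ holds, that $p_k\to0$ and $M_kd^k\to0$, and that $\{\nabla f(x^k)\}$ converges. Then every limit point of $\{x^k\}$ solves $(P)$.*

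We use the following result of Dikin [6]; see also Vanderbei and Lagarias [22].

**Lemma 4.1** *Let $\mathcal A$ be an affine subspace of $\mathbb R^n$. As $W$ ranges over the positive diagonal matrices, the minimizers of $\|Wv\|$ over $v\in\mathcal A$ form a bounded set.*

**Proof of Theorem 4.1** In this proof $C$ and $c$ may depend on the problem and on the sequence, and $k$ is large. We omit the index $k$ where possible.

Let $\bar c:=\lim\nabla f(x^k)$, so that $c^k:=\nabla f(x^k)+M_kd^k\to\bar c$. A limit point solves $(P)$ if and only if it minimizes $\bar c^{\,t}x$ over $F$. Suppose that some limit point does not. Then $\bar c$ is not in the range of $A^t$.

**a) Comparison with the linear cost.** Let $\sigma^k$ minimize $\|X_k\sigma\|$ over $\sigma\in\bar c+\mathrm{range}\,A^t$. It is characterized by $AX_k^2\sigma^k=0$. By (2.2), $\mu^k$ solves the same problem with $c^k$ in place of $\bar c$. The solution is linear in the cost vector, so Lemma 4.1 shows that $\{\sigma^k\}$ is bounded and that $\mu^k-\sigma^k\to0$. Also $\|\sigma^k\|\ge c$, whence $\nu_k>0$.

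Put $\omega:=\|X\sigma\|^2=\bar c^{\,t}X^2\sigma$. By (2.3), $\omega\to0$. The vector $X^2\sigma/\omega$ minimizes $\|X^{-1}v\|$ subject to $Av=0$ and $\bar c^{\,t}v=1$. So Lemma 4.1 also gives the following estimate (compare [19]):

$$x_i^2|\sigma_i|\le C\omega,\qquad i=1,\dots,n. \tag{4.1}$$

With $t:=\rho_k/\nu_k$ we have $s^k=-tX^2\mu$. By (4.1),

$$\bar c^{\,t}X^2\mu=\sigma^tX^2\mu=(c^k)^tX^2\sigma=(1+o(1))\,\omega .$$

Hence $\bar c^{\,t}x^k$ eventually decreases strictly, to a limit $v_\infty$. Put $g_k:=\bar c^{\,t}x^k-v_\infty>0$ and $a_k:=1-g_{k+1}/g_k\in(0,1)$. Since $g_k\to0$,

$$a=(1+o(1))\,t\omega/g,\qquad\sum_ka_k=\infty. \tag{4.2}$$

**b) Three estimates.** We claim that

$$g=\sigma^tx+O(\omega),\qquad\min_ix_i\le Cg,\qquad\min_i\sigma_i\le-c. \tag{4.3}$$

Along a subsequence converging to a point $\bar x$ we have $g=\sigma^t(x-\bar x)$, and $\sigma^t\bar x=O(\omega)$ by (4.1). As every subsequence has a convergent subsequence, the first relation follows. It implies $g\le C\sqrt\omega$.

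Let $m_k:=\min_ix_i^k$. Since $\|\sigma\|\ge c$, we have $m_k^2\le C\omega$, and so $m_k\to0$. Suppose that $m_{k+1}=x_i^{k+1}<m_k$. Then $x_i^k\le3m_k$ by $(FB)$, and

$$m_k-m_{k+1}\le t(x_i^k)^2|\mu_i|\le Ct\omega\le C(g_k-g_{k+1}).$$

Summation gives the second relation.

Finally take $z\in F$ with $\bar c^{\,t}z<v_\infty$. Then $\sigma^tz=\bar c^{\,t}(z-x)+\sigma^tx$ has a negative limit. As $z\ge0$, this gives the third relation.

**c) The potential.** Let $\varepsilon\in(0,1]$ be fixed. The constants $C$ and $c$ below do not depend on it. Define

$$\Phi_k:=\sum_i\log\Big(1+\frac{g_k}{\varepsilon x_i^k}\Big)\ge0,\qquad\theta_i:=\frac{g}{g+\varepsilon x_i},\qquad u:=tX\mu,\qquad w:=tX\sigma .$$

Then $x_i^{k+1}=(1-u_i)x_i^k$, so $u_i\le\alpha$, and

$$\Phi_{k+1}-\Phi_k=\sum_i\psi_i(u_i),\qquad\psi_i(v):=\log\Big(1-\theta_i+\theta_i\frac{1-a}{1-v}\Big).$$

From (4.1), (4.2) and (4.3) we get

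$$\max_i\theta_i\ge c,\qquad\|w\|\le Ca,\qquad tg\le Ca,\qquad(1-\theta_i)|w_i|\le C\varepsilon a. \tag{4.4}$$

Moreover $\sum_iw_i(w_i-a)=t^2\omega-at(g+O(\omega))=o(a^2)$. With (4.4) this gives the first of the two relations

$$\sum_i\theta_iw_i(w_i-a)\le(C\varepsilon+o(1))\,a^2,\qquad\sum_i\theta_i(w_i-a)^2\ge ca^2. \tag{4.5}$$

For the second, suppose first that $g\le\sqrt\omega/3$. Then $\|w\|\le a/2$, and we use $\max_i\theta_i\ge c$. Otherwise take $i$ with $\sigma_i\le-c$. Then $w_i<0$, and $x_i\le Cg$ by (4.1), so that $\theta_i\ge c$.

**d) Decrease of the potential.** Fix $\alpha'\in(\alpha,2/3)$. If $a>\alpha'$, then

$$\psi_i(u_i)\le\theta_i\Big(\frac{1-\alpha'}{1-\alpha}-1\Big)$$

for all $i$. Hence $\Phi_{k+1}-\Phi_k\le-c\le-ca$.

Now let $a\le\alpha'$. By (4.1), $|w_i|\,|u_i-w_i|\le Ct^2\omega\|\mu-\sigma\|\to0$. As $u_i\le\alpha$, it follows that $w_i\le\alpha'$. We have $|\psi_i'|\le9\theta_i$ on $(-\infty,\alpha']$, and $\theta_i|u_i-w_i|\le tg\|\mu-\sigma\|/\varepsilon=o(a)$. Therefore $\psi_i(u_i)=\psi_i(w_i)+o(a)$. We claim that

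$$\psi_i(w_i)\le\theta_i\Big[\frac{w_i(w_i-a)}{a(1-a)}-c\,\frac{(w_i-a)^2}{a}\Big]+C\varepsilon a. \tag{4.6}$$

If $w_i\le a/4$, we use $\psi_i(w_i)\le\theta_i(w_i-a)/(1-w_i)$ and the identity

$$\frac{w_i-a}{1-w_i}=\frac{w_i(w_i-a)}{a(1-a)}-\frac{(w_i-a)^2}{a(1-a)}\Big(1-\frac{a}{1-w_i}\Big),$$

in which the last factor is at least $1/5$.

If $w_i>a/4$, then $1-\theta_i\le C\varepsilon$ by (4.4). The number $\ell:=\log\frac{1-a}{1-w_i}$ satisfies $|\ell|\le Ca$, so $\psi_i(w_i)\le\theta_i\ell+C\varepsilon a$. We apply the inequality $-\log(1-v)\le v+v^2/(2\min\{1,1-v\})$, valid for $v<1$, to $v=(w_i-a)/(1-a)$. It gives

$$\ell\le\frac{w_i(w_i-a)}{a(1-a)}-\frac{(w_i-a)^2}{a(1-a)}\Big(1-\frac{a}{2(1-\alpha')}\Big).$$

The last factor is bounded below by a positive constant, because $a\le\alpha'<2/3$. This proves (4.6).

Summing (4.6) over $i$ and using (4.5), we get $\Phi_{k+1}-\Phi_k\le(C\varepsilon-c+o(1))\,a$. So, if $\varepsilon$ is small, $\Phi_{k+1}-\Phi_k\le-ca_k$ for all large $k$, in both cases. By (4.2) this contradicts $\Phi_k\ge0$. ■

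**Proof of Theorem 2.1** (i) By Theorem 3.1, for each large $K$ there is $k<K$ with $p_k<e^{-\varepsilon_*K}$. As every $p_k$ is positive, this index tends to infinity with $K$. Lemma 2.4 gives

$$f_K-f_\infty\le f_k-f_\infty=O\big(\sqrt K\,e^{-\varepsilon_*K/2}\big),$$

and we may take $\vartheta=e^{-\varepsilon_*/2}$.

(ii) By (i) and Lemma 2.4, $\Delta_k$ and $p_k$ vanish R-linearly. By Lemma 2.3,

$$\|M_kd^k\|^2\le2\|M_k\|p_k=O(kp_k),\qquad\|y^k\|^2\le L(s^k)^ty^k=O(\Delta_k).$$

So $M_kd^k$ vanishes R-linearly and $\nabla f(x^k)$ converges R-linearly. Theorem 4.1 applies and gives $f_\infty=f_*$.

(iii) Let $F_*$ be the solution set. The functions $f-f_*$ and $\mathrm{dist}(\cdot,F_*)$ are continuous and subanalytic on the compact set $F$, and they have the same zeros. By the Łojasiewicz inequality ([1], Theorem 6.4), there exists $N$ such that $\mathrm{dist}(x,F_*)^N=O(f(x)-f_*)$ on $F$. This gives the first assertion.

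For the second, let $(\bar\lambda,\bar\mu)$ be the multipliers of $\bar x$. If $\bar x_i>0$, then $\bar\mu_i=0$, and $\mu_i^k=O(p_k)$ by (2.3). So by (2.2), $(A^t(\lambda^k-\bar\lambda))_i$ vanishes R-linearly for all such $i$. By linear independence the same holds for $\lambda^k-\bar\lambda$, and then for $\mu^k-\bar\mu$ by (2.2). ■

**Remark 4.1** By Lemma 2.3, $\sum_{k<K}\log(1/\rho_k)=O(K)$. The rate is therefore also linear in the number of evaluations of $f$. Under $(FB)$ it cannot be superlinear in general: for a linear cost, $f_k-f_*=\bar\mu^tx^k\ge(1-\alpha)^k(f_0-f_*)$, where $\bar\mu\ge0$ is an optimal multiplier.
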